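# Permutation invariant Gaussianity from positivity for very large, light-tailed correlation matrices

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Permutation invariant Gaussian matrix models have been fitted to correlation matrices without imposing positive semidefiniteness. We show that, for very large matrices with light-tailed entries, this property is itself a source of Gaussianity. Consider $D\times D$ correlation matrices whose off-diagonal entries are measured in units of $s$, and whose normalised graph observables converge as $D\to\infty$. In the limit the entries are independent given a latent label for each row. If $Ds^k\to\infty$, their first $k$ conditional cumulants are positive semidefinite kernels in the labels. This threshold is sharp for every even $k\ge4$. If the condition holds for all $k$, and the limiting $p$-norms of the entries are $o(p/\log p)$, the entries are conditionally Gaussian. We determine which Gaussian limits occur, and show that the tail condition is optimal. When the largest irreducible component of an ensemble satisfies these two conditions, agreement of two quartic observables with the Gaussian model implies agreement of all observables of that component. Without the tail condition, agreement can hold through degree seven and fail in degree eight.

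## 1 Introduction

Permutation invariant Gaussian matrix models [1, 2] describe an ensemble of matrices through polynomial observables labelled by graphs. Barnes, Ramgoolam and Stephanou [3] constructed the 4-parameter model for symmetric matrices with zero diagonal. They found that it approximately predicts most cubic and quartic observables of foreign exchange correlation matrices, and proposed that such approximate Gaussianity is universal. They noted that correlation matrices are positive semidefinite, but left this property out of the model.

We ask what positivity does to Gaussianity. One expects it to be an obstruction, since a Gaussian matrix need not be positive semidefinite. We find that in large enough matrices it obstructs every other light-tailed distribution of the noise, so that only the Gaussian survives. This also bears on a second question raised by the tests in [3]: when does agreement up to quartic order imply agreement at all orders?

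The answer depends on the size $D$ of the matrix relative to the typical size $s$ of a correlation. When $Ds^2$ is small, independent entries from any centred bounded distribution give a correlation matrix with high probability. Restrictions appear as $D$ passes higher powers of $1/s$. All of them are present for sample correlation matrices built from $T$ observations with $\log D/\log T\to\infty$, because rank at most $T$ forces a mean square correlation of at least $1/T-1/D$.

We use the description of large matrices by latent labels and independent noise, which comes from exchangeable arrays [4] and graph limits [5, 6]. In the closest earlier results, positivity removes the noise altogether. Dovbysh and Sudakov [7] showed this for infinite exchangeable positive semidefinite arrays, which corresponds to fixed $s$. Jin, Milojević, Tomon and Zhang [8] used entrywise products to show that a graph on $D$ vertices with least eigenvalue at least $-D^{\gamma}$, for $\gamma<1/4$, is close to a disjoint union of cliques. Xu and Zhou [9] extended this to least eigenvalue $-o(D^{1/4})$. With unbounded real entries the noise can survive, and the problem is to identify its distribution.

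Sidelnikov's inequality [10] gives asymptotically Gaussian lower bounds on moments of inner products in terms of the dimension. Gaussian limits for inner products have been studied when one vector is uniform on a sphere [11], and when both are log-concave [12]. We assume no such structure for the vectors underlying the matrix. Our hypotheses concern only its least eigenvalue and the histogram of its entries. Our quartic criterion is analogous to the four-cycle criterion for quasirandom graphs [13] and the fourth moment theorem on Wiener chaos [14].

Section 2 states the results. In section 3 we realise the cumulants of the noise as limits of inner products of tensors. Section 4 combines this with a theorem of Ostrovskii [15] to obtain Gaussianity, and applies the result to the 4-parameter model. Section 5 constructs the examples which show that the hypotheses are needed, and section 6 concludes. A standard limit construction is adapted to our purposes in the appendix.

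## 2 Summary of results on positivity and Gaussianity

Let $M$ be a real symmetric $D\times D$ matrix. Let $G$ be a loopless multigraph with vertex set $V$ and with $e_{uv}$ edges between $u$ and $v$. Its observable and normalised observable are

$$
\mathcal O_G(M)=\sum_{i:V\to[D]}\ \prod_{\{u,v\}}M_{i_ui_v}^{\,e_{uv}},\qquad t_G(M)=D^{-|V|}\mathcal O_G(M). \tag{2.1}
$$

Put $\|M\|_p^p=D^{-2}\sum_{i,j}|M_{ij}|^p$. If $G$ has $e$ edges, Hölder's inequality gives $|t_G(M)|\le\|M\|_e^e$. In the numbering of [3],

$$
\mathcal O_9=\sum M_{ij}^4,\quad \mathcal O_{10}=\sum M_{ij}^2M_{jk}^2,\quad \mathcal O_{18}=\sum M_{ij}^2M_{kl}^2,\quad \mathcal O_{19}=\operatorname{Tr}M^4,
$$

and we write $t_9,t_{10},t_{18},t_{19}$ for the normalised versions.

A simple case shows the mechanism. We will see that every positive semidefinite matrix $K$ with zero row sums obeys

$$
t_9(K)-6t_{10}(K)+3t_{18}(K)+6t_{19}(K)\ge0. \tag{2.2}
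$$

Suppose the diagonal is negligible and the other entries behave like independent centred variables with second and fourth moments $w_2,w_4$. Then the left side is $w_4-3w_2^2$, the fourth cumulant. There is such an inequality for every cumulant. The contributions of the cumulants to high moments therefore cannot cancel, and light tails force each contribution to be small.

To state the general results, take $M$ to have zero diagonal and let $-\lambda(M)$ be its least eigenvalue. For $s>0$, the matrix $I+sM$ is a correlation matrix exactly when $\lambda(M)\le1/s$. A sequence $M_n$ of such matrices, of sizes $D_n\to\infty$, is *convergent* if every $t_G(M_n)$ has a finite limit $t_G$. Any sequence bounded in every norm $\|\cdot\|_p$ has a convergent subsequence. We write $m_p$ for the limiting $p$-th moment of the entries, which is $t_G$ for $p$ parallel edges.

A *kernel* on a probability space $\Omega$ will mean a symmetric function on $\Omega^2$ lying in every $L^p$, $p<\infty$. Convergence of kernels means convergence in every such $L^p$. A *limit model* for $M_n$ consists of kernels $W_1,W_2,\dots$ such that, with $W_0=1$,

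$$
t_G=\int_{\Omega^V}\prod_{\{u,v\}}W_{e_{uv}}(x_u,x_v)\qquad\text{for all }G, \tag{2.3}
$$

and such that the $W_j(x,y)$ are almost everywhere the moments of a probability law $\nu_{xy}$. Thus each row receives a random label, and the entry between rows labelled $x,y$ is drawn independently from $\nu_{xy}$. Let $C_j(x,y)$ be the $j$-th cumulant of $\nu_{xy}$. A kernel $C$ is *positive semidefinite* if $\int C(x,y)f(x)f(y)\ge0$ for all $f\in L^2(\Omega)$.

**Theorem 1.** *A convergent sequence with $\lambda(M_n)=o(D_n^{1/k})$ has a limit model in which $C_1,\dots,C_k$ are positive semidefinite. For every even $k\ge4$ this fails if $o$ is replaced by $O$, even for uniformly bounded entries.*

The main result uses a size condition and a tail condition:

$$
\lambda(M_n)=o(D_n^{1/k})\quad\text{for every }k, \tag{P}
$$

$$
m_p^{1/p}=o(p/\log p)\quad\text{as }p\to\infty\text{ through even integers}. \tag{T}
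$$

Condition (T) holds, for example, if the proportion of entries exceeding $x$ in absolute value is at most $Ce^{-cx^{1+\delta}}$, with $C,c,\delta>0$ independent of $n$.

A model is *Gaussian* if $\nu_{xy}$ is normal with mean $a(x,y)$ and variance $b(x,y)\ge0$. Following the terminology for matrices [16], we call a kernel *completely positive semidefinite* if it is a limit of step kernels of the following form: $\Omega$ is split into finitely many parts $A$, and the value on $A\times A'$ is $\operatorname{Tr}(\Sigma_A\Sigma_{A'})$ for real positive semidefinite matrices $\Sigma_A$ of a common size.

**Theorem 2.** *A convergent sequence satisfying* (P) *and* (T) *has a Gaussian limit model in which $a$ is positive semidefinite and $b$ is completely positive semidefinite. Conversely, every Gaussian model with such $a$ and $b$ is a limit model of a sequence satisfying* (P).

*The first statement fails if* (P) *is weakened to $\lambda(M_n)\le D_n^{\gamma}$ for any fixed $\gamma>0$. It also fails if* (T) *is weakened to $\limsup m_p^{1/p}(\log p)/p\le\epsilon$ for any fixed $\epsilon>0$.*

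We now return to the 4-parameter model. Under the symmetric group, symmetric matrices with zero diagonal decompose as $V_0\oplus V_H\oplus V_2$ [3]. The summand $V_2$ consists of the matrices with zero row sums, and contains all but $D$ of the $\binom D2$ degrees of freedom. In the model, the $V_2$ component is an isotropic Gaussian. Distinct entries above its diagonal have correlation $O(1/D)$. When they are scaled to unit variance, Wick's theorem therefore gives

$$
\langle t_G\rangle\longrightarrow g_G=\prod_{\{u,v\}}\mathbb E\,Z^{e_{uv}},\qquad Z\sim N(0,1), \tag{2.4}
$$

where $\langle\cdot\rangle$ denotes the ensemble average.

**Theorem 3.** *Let $\rho_n$ be random correlation matrices of sizes $D_n\to\infty$. Write the $V_2$ component of $\rho_n-I$ as $s_nM_n$, where $s_n>0$ is a constant and $\langle\|M_n\|_2^2\rangle=1$. Suppose that $D_ns_n^k\to\infty$ for every $k$, and that the numbers $\bar m_p=\limsup_n\langle\|M_n\|_p^p\rangle$ satisfy* (T). *If*

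$$
\langle t_9(M_n)\rangle\to3\qquad\text{and}\qquad\langle t_{19}(M_n)\rangle\to0, \tag{2.5}
$$

*then $t_G(M_n)\to g_G$ for every $G$, in probability and in mean.*

*If the $\bar m_p$ are only assumed finite, the conclusion can hold for all $G$ with at most seven edges and fail for a graph with eight.*

## 3 Positivity of the cumulants: detailed construction

### 3.1 Limit models

We need a limit model in which sets of labels can be traced back to sets of rows. The following lemma does not use positivity, and is proved in the appendix.

**Lemma.** *Every convergent sequence has a limit model with the following structure, after passing to a subsequence. There are finite partitions $\mathcal P_0=\{\Omega\},\mathcal P_1,\dots$ of $\Omega$, each refining the last, and each part $A$ corresponds to sets $A_n\subseteq[D_n]$ with $|A_n|/D_n\to\mathbb P(A)$. The average $W_{j,r}$ of $W_j$ over the cells of $\mathcal P_r\times\mathcal P_r$ converges to $W_j$ as $r\to\infty$. For every $G$, every $r$ and all parts $A^v\in\mathcal P_r$ of positive measure,*

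$$
\lim_n\mathbb E\prod_{\{u,v\}}(M_n)_{i_ui_v}^{\,e_{uv}}=\mathbb E\prod_{\{u,v\}}W_{e_{uv}}(x_u,x_v), \tag{3.1}
$$

*where the $i_v$ are independent and uniform in $A^v_n$, and the $x_v$ are independent and conditioned to lie in $A^v$.*

We fix this model and ignore parts of measure zero.

### 3.2 Restoring the diagonal

Let $K_n=M_n+\lambda_nI$, where $\lambda_n\ge0$, and let $G$ have at most $k$ edges. Expand the product over the edges of $G$, choosing $M_n$ or $\lambda_nI$ on each edge. Consider a term in which a nonempty set $S$ of edges carries $\lambda_nI$.

The Kronecker deltas contract the edges of $S$. Since $G$ has no loops, this removes at least one summation index. If a remaining edge becomes a loop, the term vanishes. Otherwise Hölder's inequality bounds the average absolute value of the remaining product, uniformly in $n$. Hence

$$
t_G(K_n)-t_G(M_n)=O\big((1+\lambda_n)^k/D_n\big). \tag{3.2}
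$$

We have bounded absolute values, so the estimate also holds with the indices restricted as in (3.1).

Now take $\lambda_n=\lambda(M_n)=o(D_n^{1/k})$. Then (3.1) holds with $K_n$ in place of $M_n$ for all graphs with at most $k$ edges. Moreover $K_n$ is positive semidefinite, so $(K_n)_{ii'}=(\xi_i,\xi_{i'})$ for some vectors $\xi_i$ in a Euclidean space.

### 3.3 Cumulant tensors and observables

Let $\Pi_j$ be the lattice of set partitions of $[j]$, with $\tau\le\pi$ when $\tau$ refines $\pi$. Write $W_\pi=\prod_{B\in\pi}W_{|B|}$, define $C_\pi$ likewise, and put $\mu(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!$. The moment–cumulant relation and the defining property of the Möbius function are

$$
W_\pi=\sum_{\tau\le\pi}C_\tau,\qquad \sum_{\pi\ge\tau}\mu(\pi)=\begin{cases}1&\text{if }\tau\text{ has one block},\\0&\text{otherwise}.\end{cases} \tag{3.3}
$$

Let $\pi\wedge\sigma$ be the common refinement. As in the Lindström–Wilf factorisation of meet matrices [17], we obtain

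$$
\sum_{\pi,\sigma\in\Pi_j}\mu(\pi)\mu(\sigma)W_{\pi\wedge\sigma}=\sum_{\tau\in\Pi_j}C_\tau\Big(\sum_{\pi\ge\tau}\mu(\pi)\Big)^2=C_j. \tag{3.4}
$$

We now show that the left side is a limit of inner products.

Fix $j\le k$ and $A\in\mathcal P_r$. For $\pi\in\Pi_j$, choose an independent uniform index $i_B\in A_n$ for each block $B$. Writing $\pi(l)$ for the block containing $l$, define the tensors

$$
T_\pi^A=\mathbb E\big[\xi_{i_{\pi(1)}}\otimes\cdots\otimes\xi_{i_{\pi(j)}}\big],\qquad \kappa_j^A=\sum_{\pi\in\Pi_j}\mu(\pi)T_\pi^A. \tag{3.5}
$$

Thus $\kappa_j^A$ is the $j$-th cumulant tensor of the vector $\xi_i$, for $i$ uniform in $A_n$. Contracting the $j$ tensor positions gives

$$
(T_\pi^A,T_\sigma^{A'})=\mathbb E\prod_{B\in\pi,\ B'\in\sigma}(K_n)_{i_Bi'_{B'}}^{\,|B\cap B'|}, \tag{3.6}
$$

with independent indices $i_B\in A_n$ and $i'_{B'}\in A'_n$. This is the restricted observable of a bipartite multigraph with $j$ edges, whose vertices are the blocks of $\pi$ and of $\sigma$. By section 3.2,

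$$
\lim_n(\kappa_j^A,\kappa_j^{A'})=\sum_{\pi,\sigma}\mu(\pi)\mu(\sigma)\,\mathbb E\prod_{B,B'}W_{|B\cap B'|}(x_B,y_{B'}), \tag{3.7}
$$

with independent labels $x_B\in A$ and $y_{B'}\in A'$. Let $\Gamma_{j,r}$ be the step kernel taking this value on $A\times A'$. Its matrix of values is a limit of Gram matrices, so it is positive semidefinite.

It remains to let $r\to\infty$. Draw $(x,y)$ from $\Omega^2$. Then draw the $x_B$ independently from the part containing $x$, and the $y_{B'}$ independently from the part containing $y$. Each pair $(x_B,y_{B'})$ has the same law as $(x,y)$, and $W_{l,r}$ takes the same value at both pairs. Therefore, for all $l$ and $p$,

$$
\|W_l(x_B,y_{B'})-W_l(x,y)\|_p\le2\|W_l-W_{l,r}\|_p\longrightarrow0. \tag{3.8}
$$

By Hölder's inequality, the product in (3.7) differs from $W_{\pi\wedge\sigma}(x,y)$ by $o(1)$ in every $L^p$. The expectation in (3.7) is the conditional expectation given $(x,y)$, which is a contraction in $L^p$. Equation (3.4) now gives

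$$
\Gamma_{j,r}\longrightarrow C_j. \tag{3.9}
$$

So $C_j$ is positive semidefinite for $j\le k$. This proves the first statement of Theorem 1.

We can also derive (2.2). Take $j=4$ and let the indices range over all rows. If $K$ has zero row sums then $\sum_i\xi_i=0$, so $T_\pi=0$ whenever $\pi$ has a singleton block. Hence $\kappa_4$ is the one-block tensor minus the three pairings. Expanding $(\kappa_4,\kappa_4)\ge0$ with (3.6) gives (2.2).

## 4 Light tails and Gaussianity

### 4.1 Vanishing of the higher cumulants

A pointwise product of positive semidefinite kernels has nonnegative integral. For step kernels this is the Schur product theorem. In general, average the kernels over increasing finite partitions which generate a $\sigma$-algebra large enough to make them measurable. The averages are positive semidefinite step kernels, and they converge by the martingale theorem.

Consequently, in any limit model with $C_1,\dots,C_k$ positive semidefinite,

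$$
m_p=\sum_{\tau\in\Pi_p}\int_{\Omega^2}C_\tau,\qquad\text{and every term is nonnegative if }p\le k. \tag{4.1}
$$

Assume (P) and (T). The model of section 3 does not depend on $k$, so (4.1) applies for all $p$. Write $m_p^{1/p}=\epsilon_p\,p/\log p$, where $\epsilon_p\to0$.

Given $j$, put $h=4^j$ and $p=jh$. Keep only the partitions in (4.1) with $h$ blocks of size $j$. Since $h$ is even,

$$
m_p\ge\frac{p!}{h!\,(j!)^h}\,\|C_j\|_h^h. \tag{4.2}
$$

Using $p!\ge(p/e)^p$, $h!\le h^h$, $j!\le j^j$ and $\log p\ge j$, we find

$$
\|C_j\|_1\le\|C_j\|_h\le h\,j^j\Big(\frac{e\,\epsilon_p}{\log p}\Big)^j\le(4e\,\epsilon_p)^j. \tag{4.3}
$$

Thus $\|C_j\|_1^{1/j}\to0$. It follows that, for almost every $(x,y)$, the series $\sum_jL^j|C_j(x,y)|$ converges for every positive integer $L$. At such a point the function

$$
\phi(z)=\sum_{j\ge1}C_j(x,y)\frac{z^j}{j!} \tag{4.4}
$$

is entire, and $|\phi(z)|=O(e^{\delta|z|})$ for every $\delta>0$.

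The moment–cumulant relation says that $\sum_jW_j(x,y)z^j/j!$ is the Taylor series of $e^{\phi}$. This series therefore converges everywhere. Its even part shows that $\nu_{xy}$ has all exponential moments, so the characteristic function of $\nu_{xy}$ is $e^{\phi(iz)}$.

We use the following extension of Marcinkiewicz's theorem, due to Ostrovskii [15]. A short proof is given in [18].

> If the characteristic function $f$ of a probability law on $\mathbb R$ is entire, has no zeros, and satisfies $\log^+\log^+|f(z)|=o(|z|)$ as $|z|\to\infty$, then the law is normal, possibly with variance zero.

Hence $\nu_{xy}$ is normal almost everywhere, with $a=C_1$ and $b=C_2$. The kernel $a$ is positive semidefinite by section 3.

For the variance, note that $\kappa_2^A$ is a covariance matrix $\Sigma_A$, and that $(\kappa_2^A,\kappa_2^{A'})=\operatorname{Tr}(\Sigma_A\Sigma_{A'})$. By (3.7), (3.9) and a diagonal choice of $n$ and $r$, the kernel $b$ is completely positive semidefinite. This proves the first statement of Theorem 2.

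### 4.2 Realising the Gaussian models

For the converse, it suffices to approximate any finite list of the model's values $t_G$ by matrices $M$ of arbitrarily large size with $\lambda(M)\le\log D$. Each $t_G$ is the integral of a polynomial in values of $a$ and $b$, so it is continuous under convergence of kernels. We may therefore assume that $a$ and $b$ are step kernels on a common partition, with values $(w_A,w_{A'})$ and $\operatorname{Tr}(\Sigma_A\Sigma_{A'})$ for some vectors $w_A$ and positive semidefinite matrices $\Sigma_A$.

Draw a part $A$ according to its measure, draw independent vectors $\varepsilon^1,\dots,\varepsilon^N$ of independent uniform signs, and set

$$
X=\big(w_A,\ N^{-1/4}\Sigma_A^{1/2}\varepsilon^1,\ \dots,\ N^{-1/4}\Sigma_A^{1/2}\varepsilon^N\big). \tag{4.5}
$$

Take independent copies $X_v$, one for each vertex of $G$, and condition on their parts $A_v$. For $u\ne v$,

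$$
(X_u,X_v)=(w_{A_u},w_{A_v})+N^{-1/2}\sum_{l=1}^NY^l_{uv},\qquad Y_{uv}^l=(\Sigma_{A_u}^{1/2}\varepsilon_u^l,\ \Sigma_{A_v}^{1/2}\varepsilon_v^l). \tag{4.6}
$$

The arrays $Y^l$ are independent, identically distributed, bounded and centred. Entries for distinct pairs are uncorrelated, and $Y^l_{uv}$ has variance $\operatorname{Tr}(\Sigma_{A_u}\Sigma_{A_v})$. The multivariate central limit theorem holds with convergence of moments for bounded summands. Thus $\mathbb E\prod(X_u,X_v)^{e_{uv}}\to t_G$ as $N\to\infty$.

Fix a large $N$, so that $|X|^2\le R$ for a constant $R$. Let $M$ be the Gram matrix of $D$ independent copies of $X$ with its diagonal deleted. Then $\lambda(M)\le R$. The variable $t_G(M)$ has mean $\mathbb E\prod(X_u,X_v)^{e_{uv}}+O(1/D)$ and variance $O(1/D)$. For large $D$, a suitable realisation gives the required approximation.

### 4.3 The $V_2$ component of the 4-parameter model

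We first check that projection onto $V_2$ preserves positivity up to a constant. Let $\rho$ be a correlation matrix with $D\ge4$, and let $r_i$ be the row sums of $\rho-I$. The $V_2$ component is

$$
\widetilde M=\rho-I-\beta\mathbf 1^T-\mathbf 1\beta^T+2\operatorname{diag}(\beta),\qquad \beta_i=\frac1{D-2}\Big(r_i-\frac{\sum_lr_l}{2D-2}\Big). \tag{4.7}
$$

Indeed, $\widetilde M$ has zero diagonal and zero row sums, and the subtracted matrix, with off-diagonal entries $\beta_i+\beta_j$, is orthogonal to $V_2$.

Since $|r_i|\le D-1$, we have $|\beta_i|\le(3D/2-1)/(D-2)\le5/2$. For $w\perp\mathbf 1$ it follows that $w^T\widetilde Mw\ge-6|w|^2$. Also $\widetilde M\mathbf 1=0$. In Theorem 3 we therefore have $\lambda(M_n)\le6/s_n$, which gives (P).

Each $t_G(M_n)$ has bounded second moment. So the random vector $(t_G(M_n))_G$ is tight in the product topology, and its coordinates are uniformly integrable. Consider any subsequential limit in law. By Skorokhod's theorem we may suppose that the vectors converge almost surely.

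The $n$-th vector lies almost surely in the compact set of observable vectors of symmetric, zero-diagonal matrices of size $D_n$ with $\lambda\le6/s_n$. Hence almost every limit vector comes from a deterministic convergent sequence satisfying (P). Its moments obey $\mathbb E\,m_p\le\bar m_p$ for even $p$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $m_p\le2^p\bar m_p$ for all large even $p$. Thus (T) holds, and Theorem 2 provides a Gaussian model $(a,b)$.

Uniform integrability and (2.5) give $\mathbb E\,t_{19}=0$, $\mathbb E\,m_2=1$ and $\mathbb E\,m_4=3$. By (2.3), $t_{19}$ is the sum of the fourth powers of the eigenvalues of the integral operator $a$. So $a=0$ almost surely. Then $m_2=\int b$ and $m_4=3\int b^2$, whence

$$
\int(b-1)^2=\tfrac13m_4-2m_2+1. \tag{4.8}
$$

The right side has expectation zero. Therefore $b=1$ and $t_G=g_G$ almost surely. Every subsequential limit is this constant vector, which proves convergence in probability. Uniform integrability gives convergence in mean. This proves the first statement of Theorem 3.

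## 5 Correlation matrices from codes and subsets: sharpness

In each example, $K$ is a Gram matrix with constant diagonal $\lambda$. Thus $K/\lambda$ is a correlation matrix, and $M=K-\lambda I$ has $\lambda(M)\le\lambda$. We pass to convergent subsequences where necessary. As in section 4.3, $t_{19}=0$ forces $C_1=0$ in every limit model. The facts from coding theory used below can be found in [19].

### 5.1 The size condition

Let $k=2h\ge4$, $q=2^n$ and $N=q-1$. Let $\operatorname{tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. For $\alpha\in\mathbb F_q^h$ put

$$
X_\alpha(z)=(-1)^{\operatorname{tr}(\alpha_1z+\alpha_2z^3+\dots+\alpha_hz^{2h-1})}\quad(z\in\mathbb F_q^*),\qquad K_{\alpha\alpha'}=\frac{(X_\alpha,X_{\alpha'})}{\sqrt N}. \tag{5.1}
$$

These vectors form a dual BCH code. Here $D=q^h$ and $\lambda=\sqrt N\le D^{1/k}$.

The Carlitz–Uchiyama bound gives $|\sum_zX_\alpha(z)|\le(2h-2)\sqrt q+1$ for $\alpha\ne0$. Since $X_\alpha X_{\alpha'}=X_{\alpha+\alpha'}$, the entries of $M$ are uniformly bounded.

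The BCH bound says that any $k$ coordinates of a uniformly random $X_\alpha$ are independent uniform signs. Thus $\|K\|_p^p\to(p-1)!!$ for even $p\le k$. The diagonal contributes $N^{p/2}/D$, which tends to $0$ for $p<k$ and to $1$ for $p=k$. Hence

$$
m_2=1,\qquad m_k=(k-1)!!-1. \tag{5.2}
$$

Pairwise independence shows that all nonzero eigenvalues of $K$ equal $D/\sqrt N$. So $M$ has operator norm $o(D)$, and $t_{19}=0$.

Every limit model therefore has $C_1=0$ and $\int C_2=1$, with $C_2\ge0$ pointwise. If $C_1,\dots,C_k$ were positive semidefinite, the pairings in (4.1) and Jensen's inequality would give

$$
m_k\ge(k-1)!!\int C_2^{\,h}\ge(k-1)!!, \tag{5.3}
$$

contradicting (5.2). This completes Theorem 1.

A centred Gaussian model with $m_2=1$ also obeys (5.3), so the limit has no Gaussian model. It satisfies (T), and $k$ is arbitrary. Thus no fixed power of $D$ can replace (P) in Theorem 2.

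### 5.2 The tail condition

Fix a positive integer $\theta$. Index the rows by the subsets $S$ of size $\theta n$ of a set of size $N=\theta n^2$, and put

$$
K_{SS'}=\frac{|S\cap S'|-\theta}{\sqrt\theta}=\frac{(\mathbf 1_S-\mathbf 1/n,\ \mathbf 1_{S'}-\mathbf 1/n)}{\sqrt\theta}. \tag{5.4}
$$

Here $\lambda=\sqrt\theta\,(n-1)$ and $D\ge n^{\theta n}$, so (P) holds.

In falling factorial notation, the $j$-th factorial moment of $|S\cap S'|$ is $(\theta n)_j^2/(N)_j$, which tends to $\theta^j$. By (3.2), the $m_p$ are the moments of $\eta=(P-\theta)/\sqrt\theta$, where $P$ is Poisson with mean $\theta$.

By symmetry, the covariance matrix of $\mathbf 1_S$ is a multiple of the projector onto $\mathbf 1^\perp$. So $K$ has $N-1$ equal nonzero eigenvalues, and $t_{19}(K)=\|K\|_2^4/(N-1)\to0$. A Gaussian limit model would have $a=0$ and hence $m_3=0$. But $m_3=\theta^{-1/2}$.

For $z>0$ we have $\mathbb E\,e^{z|\eta|}\le2\exp(\theta e^{z/\sqrt\theta})$ and $|\eta|^p\le(p/(ez))^pe^{z|\eta|}$. For $p>\theta$, the choice $z=\sqrt\theta\log(p/\theta)$ gives $m_p\le2(p/z)^p$. Therefore

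$$
\limsup_p\ m_p^{1/p}\,\frac{\log p}{p}\le\theta^{-1/2}. \tag{5.5}
$$

Since $\theta$ is arbitrary, this completes Theorem 2.

### 5.3 Agreement through degree seven

Index the rows by the polynomial functions $f:\mathbb F_2^n\to\mathbb F_2$ of degree at most two, which form the second order Reed–Muller code. With $N=2^n$, put

$$
K_{ff'}=N^{-1/2}\sum_{z\in\mathbb F_2^n}(-1)^{f(z)+f'(z)}. \tag{5.6}
$$

Here $\lambda=2^{n/2}$ and $D=2^{1+n+\binom n2}$, so (P) holds.

For even $p$, orthogonality of characters shows that $N^{p/2}\|K\|_p^p$ counts the tuples $(z_1,\dots,z_p)$ with $\sum_lf(z_l)=0$ for all $f$. This condition says that the rows of the $n\times p$ matrix with columns $z_l$ span a self-orthogonal subspace of $\mathbb F_2^p$. Such a subspace has dimension $d\le p/2$, and it arises from $(1+o(1))N^d$ matrices. Only the self-dual subspaces contribute in the limit, and their classical enumeration gives

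$$
m_p=\prod_{l=1}^{p/2-1}(2^l+1),\qquad (m_2,m_4,m_6,m_8)=(1,3,15,135). \tag{5.7}
$$

Thus all the moments are finite, and $m_8$ differs from the Gaussian value $105$. Self-dual codes play the same role in the invariant theory of the Clifford group [20].

The dual of the Reed–Muller code has minimum distance eight. Hence any seven of the signs $(-1)^{f(z)}$ are independent and uniform. If $G$ has at most seven edges, each term in the expansion of $t_G(K)$ involves at most seven signs at each vertex. So $t_G(K)$ has the same value as for fully independent signs. By (4.6), with one part, $w=0$ and $\Sigma=1$, this value tends to $g_G$. By (3.2), so does $t_G(M)$.

Finally, $K$ has zero row sums, because $f'\mapsto f'+1$ reverses the sign of (5.6). Projecting $M$ onto $V_2$ therefore adds $\lambda/(D-1)=o(1)$ to each off-diagonal entry, and changes none of these limits. The matrices $\rho_n=K/\lambda$ complete the proof of Theorem 3.

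## 6 Discussion and conclusion

We have shown that positivity constrains the $k$-th cumulant of the noise in a correlation matrix once $D$ is much larger than $s^{-k}$. When this holds for all $k$ and the entries satisfy (T), the limiting noise is Gaussian. In this regime the $V_2$ component can depart from the 4-parameter model only through a nonzero mean kernel or a variance which is not constant. The first is detected by $\mathcal O_{19}$. When it is absent, the second is detected by $\mathcal O_9$.

These results are asymptotic. The matrices studied in [3] have $D=19$, and we do not claim that the theorems explain those data. Inequality (2.2), and its higher analogues from (3.6), hold at every size. Quantitative versions of Theorem 2 would show how large a market must be for the effect to become visible.

Two further questions remain open. We have not established sharpness of Theorem 1 for odd $k$. Also, although (T) is optimal for Theorem 2, it may not be optimal for Theorem 3. The moments (5.7) grow like $2^{p^2/8}$, which leaves open whether (2.5) suffices under exponential tails.

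## A Construction of the limit model

We prove the lemma of section 3.1 by the martingale method of [5], with a truncation to handle unbounded entries. Give $[D_n]$ the uniform measure, and let $U_{j,n}$ be the entrywise $j$-th power of $M_n$. For fixed $j$ and $p$, its $L^p$ norm is bounded in $n$. Define

$$
\|U\|_\square=\sup_{|f|,|g|\le1}\big|\mathbb E\,U(i,i')f(i)g(i')\big|.
$$

**Partitions.** We use the weak regularity argument of [21]. Suppose $U$ differs from its average over a partition by more than $1/r$ in this norm. The supremum is attained at sign functions $f,g$. Refining the partition by their values raises the squared $L^2$ norm of the average by more than $r^{-2}$. For $U_{1,n},\dots,U_{r,n}$ this can happen only a bounded number of times, uniformly in $n$.

We obtain nested partitions $\mathcal P_{r,n}$ of $[D_n]$ whose averages $U_{j,n,r}$ satisfy

$$
\|U_{j,n}-U_{j,n,r}\|_\square\le1/r\qquad(j\le r). \tag{A.1}
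$$

Allowing empty parts, we may assume that step $r$ splits each part into $q_r$ labelled parts, with $q_r$ independent of $n$.

**Kernels.** Let $\Omega=\prod_r[q_r]$, and let $\mathcal P_r$ be the partition by the first $r$ coordinates. Its parts $A$ correspond to the parts $A_n$ of $\mathcal P_{r,n}$. Pass to a subsequence along which every $|A_n|/D_n$ converges, as does the integral of every $U_{j,n}$ over every $A_n\times A'_n$.

The limiting sizes define a probability measure on $\Omega$. On cells of positive measure, the limiting averages define step kernels $W_{j,r}$. Cells whose measure tends to zero have integrals tending to zero, by the Cauchy–Schwarz inequality. Hence $W_{j,r}$ is a martingale in $r$.

By Jensen's inequality this martingale is bounded in every $L^p$. It converges almost everywhere and in every $L^p$ to a kernel $W_j$, of which the $W_{j,r}$ are the averages. The Hankel matrix $(W_{j+l,r}(x,y))_{j,l\ge0}$ is a limit of moment matrices, so it is positive semidefinite. This persists as $r\to\infty$, and Hamburger's theorem supplies $\nu_{xy}$.

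**Observables.** Discarding the values of a function $f$ where $|f|>L$ changes it by at most $\|f\|_4^2/L$ in $L^2$. Therefore

$$
\big|\mathbb E\,U(i,i')f(i)g(i')\big|\le L^2\|U\|_\square+L^{-1}\|U\|_2\big(\|f\|_4^2\|g\|_2+\|f\|_2\|g\|_4^2\big). \tag{A.2}
$$

Fix $G$ and parts $A^v\in\mathcal P_r$. With independent uniform indices in $[D_n]$, consider

$$
\mathbb E\Big[\prod_v\mathbf 1(i_v\in A^v_n)\prod_{e_{uv}>0}U_{e_{uv},n}(i_u,i_v)\Big]. \tag{A.3}
$$

Take $r'\ge r$ at least as large as every $e_{uv}$. Replace the factors $U_{j,n}$ by $U_{j,n,r'}$, one pair $\{u,v\}$ at a time. With the other indices fixed, the remaining factors have the form $f(i_u)g(i_v)$. Apply (A.2) with $L=(r')^{1/3}$, and average over the other indices using Hölder's inequality. The total change is $O((r')^{-1/3})$, uniformly in $n$.

After the replacement, (A.3) converges as $n\to\infty$ to the corresponding integral of the $W_{j,r'}$. Parts of vanishing measure again contribute $o(1)$. Letting $r'\to\infty$ and dividing by $\prod_v\mathbb P(A^v)$ gives (3.1). The case $r=0$ is (2.3).

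## References

[1] D. Kartsaklis, S. Ramgoolam and M. Sadrzadeh. Linguistic matrix theory. *Ann. Inst. Henri Poincaré D* 6, 2019.

[2] S. Ramgoolam. Permutation invariant Gaussian matrix models. *Nucl. Phys. B* 945, 2019.

[3] G. Barnes, S. Ramgoolam and M. Stephanou. Permutation invariant Gaussian matrix models for financial correlation matrices. arXiv:2306.04569.

[4] D. Aldous. Representations for partially exchangeable arrays of random variables. *J. Multivariate Anal.* 11, 1981.

[5] L. Lovász and B. Szegedy. Limits of dense graph sequences. *J. Combin. Theory B* 96, 2006.

[6] D. Kunszenti-Kovács, L. Lovász and B. Szegedy. Multigraph limits, unbounded kernels, and Banach space decorated graphs. *J. Funct. Anal.* 282, 2022.

[7] L. Dovbysh and V. Sudakov. Gram–de Finetti matrices. *Zap. Nauchn. Sem. LOMI* 119, 1982.

[8] Z. Jin, A. Milojević, I. Tomon and S. Zhang. From small eigenvalues to large cuts, and Chowla's cosine problem. arXiv:2509.03490.

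[9] L. Xu and B. Zhou. Positive discrepancy of graphs far from Turán graphs. arXiv:2610.02681.

[10] V. Sidelnikov. New bounds for densest packing of spheres in $n$-dimensional Euclidean space. *Mat. Sb.* 95, 1974.

[11] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.* 12, 1984.

[12] H. Jiang, Y. T. Lee and S. Vempala. A generalized central limit conjecture for convex bodies. arXiv:1909.13127.

[13] F. Chung, R. Graham and R. Wilson. Quasi-random graphs. *Combinatorica* 9, 1989.

[14] D. Nualart and G. Peccati. Central limit theorems for sequences of multiple stochastic integrals. *Ann. Probab.* 33, 2005.

[15] I. Ostrovskii. On the application of a law established by Wiman and Valiron to the investigation of characteristic functions of probability laws. *Soviet Math. Dokl.* 3, 1962.

[16] M. Laurent and T. Piovesan. Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone. *SIAM J. Optim.* 25, 2015.

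[17] B. Lindström. Determinants on semilattices. *Proc. Amer. Math. Soc.* 20, 1969. H. Wilf. Hadamard determinants, Möbius functions, and the chromatic number of a graph. *Bull. Amer. Math. Soc.* 74, 1968.

[18] A. Eremenko and A. Fryntov. Stability in the Marcinkiewicz theorem. arXiv:2106.14078.

[19] F. MacWilliams and N. Sloane. *The Theory of Error-Correcting Codes.* North-Holland, 1977.

[20] G. Nebe, E. Rains and N. Sloane. The invariants of the Clifford groups. *Des. Codes Cryptogr.* 24, 2001.

[21] A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica* 19, 1999.
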